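\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\STOP}{\mathsf{STOP}}
\newcommand{\tv}[1]{\lVert #1 \rVert}
\newenvironment{sketch}{\par\textit{Proof sketch:} }{\hfill$\square$\par\smallskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{A Zero--One Law for Privacy-preserving Synthesis of Nash Equilibrium Outcomes in Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who search for a Nash equilibrium together may wish to keep their preferences to themselves.
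We ask when two players with private, partially ordered preferences on finitely many outcomes can find the outcome of a pure Nash equilibrium, or learn that none exists, while revealing nothing beyond this answer.
We prove a zero--one law for honest-but-curious players.
In every two-player game without chance moves, either a deterministic protocol always finds the answer with perfect privacy, or every rule for selecting the answer, even a randomized one, yields oblivious transfer.
A determined game is of the first kind exactly when the players can force the same sets of outcomes as in some game tree with distinct outcomes at its leaves.
In all other determined games, and in all games with at least three undetermined win--lose objectives, no protocol keeps both its error and its statistical leakage within $1/50$.
If the players must also obtain equilibrium strategies, the only determined games that remain private are the dictatorial ones.
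The results apply, in particular, to games on graphs with preferences on temporal goals.
\end{abstract}

\section{Introduction}

Whether an outcome of a game is a Nash equilibrium outcome depends on the preferences of both players.
When each player knows only their own preferences, the players must communicate to find such an outcome.
The outcome they settle on discloses something about them, and one would like the communication to disclose nothing else.

Probine, Kulkarni, and Topcu \cite{pkt} study private equilibrium synthesis in games on graphs with partial preferences on temporal goals.
In their protocol, a player protects a chosen secret by leaving before a message would expose it.
A player who leaves gets no equilibrium.
It is therefore natural to ask whether a better protocol could always finish and still be private.

The difficulty is that a game has many equilibria.
Classical theorems decide whether a \emph{given} deterministic function can be computed privately \cite{beaver,kushilevitz}.
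Here the designer may pick any equilibrium for each pair of preferences, and may pick it at random.
An impossibility proof must defeat all of these choices.

We study this question for two-player games with finitely many outcomes, no chance moves, and pure strategies.
The players follow the protocol, have unlimited computing power, and have no trusted party.
Our results are as follows.
\begin{itemize}
\item We prove a zero--one law (Theorem~\ref{thm:law}).
Either a deterministic, perfectly private protocol always returns an equilibrium outcome or certifies that none exists, or every rule for doing so yields oblivious transfer.
In the second case, private equilibrium selection in that one game is as hard as general secure computation.
\item We locate the boundary for determined games (Theorems~\ref{thm:tree} and~\ref{thm:gap}).
Privacy is possible exactly when the game is \emph{tree-like}, meaning that the players can force the same sets as in a game tree with distinct outcomes at its leaves.
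\item We show that approximation does not help (Theorem~\ref{thm:gap}).
If a game is determined and not tree-like, or has at least three undetermined objectives, every protocol has error or leakage above $1/50$.
The constant is independent of the game and of the number of rounds.
\item We show that, in determined games, the players can also obtain equilibrium \emph{strategies} while revealing only the outcome exactly when one of them is a dictator (Theorem~\ref{thm:strategies}).
\end{itemize}
The law includes games with one or two undetermined objectives, but for these games we prove neither a structural criterion nor a constant gap.
The main text has proof sketches, and the appendix has complete proofs.

\subsection*{Related Work}

\textbf{Equilibria and determinacy.}
One can build equilibria of games on graphs from solutions of zero-sum games \cite{brihaye,bouyer}, and synthesis methods also exist for partial preferences \cite{kft,pkt}.
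A two-player game has a pure equilibrium for all preferences exactly when it is determined \cite{gurvich75,leroux}.
Gurvich and Naumova \cite{gn} construct equilibria in which one strategy is independent of the opponent's preferences.
These works do not characterize when privacy is possible.

\textbf{Privacy in games and social choice.}
Differential privacy is attainable in large games with a mediator \cite{kearns}.
Secure computation can replace the mediator of a correlated equilibrium when payoffs are public \cite{dhr,wri}.
The closest impossibility results are those of Brandt and Sandholm for voting \cite{bs} and of Haupt and Hitzig for auctions and matching \cite{hh}.
They treat particular families of choice rules, whereas we classify the games themselves and quantify over all randomized rules.

\textbf{Secure two-party computation.}
Beaver \cite{beaver} and Kushilevitz \cite{kushilevitz} characterize the deterministic functions with private protocols, and Kilian \cite{kilian00} characterizes the randomized functions that yield oblivious transfer.
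Every Boolean function belongs to one of the two classes \cite{ck,kkmo}, but some functions with more values belong to neither \cite{kushilevitz}.
Private computation of randomized functions is considerably more intricate \cite{bkmn}.
Thus, our law does not follow from a general dichotomy.

We borrow three tools: Kilian's criterion, the corners argument of Chor and Kushilevitz \cite{ck}, and Gurvich's characterization of read-once functions \cite{gurvich77}.
The search problem behind our lower bounds is the monotone game of Karchmer and Wigderson \cite{kw}.
The main new steps are Lemmas~\ref{lem:round}--\ref{lem:few} and the protocol in the proof of Theorem~\ref{thm:law}.

\section{Preliminaries}

We write $X+q$ for $X\cup\{q\}$ and $X-q$ for $X\setminus\{q\}$.
The total variation distance between distributions is $\tv{P-P'}$.

\subsection{Interaction Model}

\begin{definition}
A \emph{game} is a map $g$ from $\Pi_1\times\Pi_2$ onto a finite set $Q$ of outcomes.
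The strategy sets $\Pi_1$ and $\Pi_2$ are nonempty and may be infinite.
\end{definition}

In the model of \cite{pkt}, $\Pi_i$ is the set of proper strategies of player $i$ in a turn-based game with a termination action.
Any two proper strategies end the play, and $g$ returns the state that a semi-automaton reaches on the resulting trace.
We call these games \emph{terminating graph games}, and we discard automaton states that are never outcomes.

\textbf{Upsets.}
An \emph{upset} on $Q$ is a family $\cF$ of subsets of $Q$ that contains $Q$, omits $\emptyset$, and is closed under supersets.
Its minimal members form $\min\cF$.
Its \emph{dual} is the upset
\[
\cF^*=\{Y\subseteq Q: Q\setminus Y\notin\cF\},
\]
which consists of the sets that meet every member of $\cF$.
We have $\cF^{**}=\cF$, and
\begin{equation}\label{eq:pivot}
q\in A\in\min\cF\ \Rightarrow\ \exists B\in\min\cF^*:\ A\cap B=\{q\}.
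\end{equation}
Indeed, $Q\setminus(A-q)$ lies in $\cF^*$, and any minimal member inside it meets $A$.
We say $\cF$ \emph{ignores} $q$ if adding or removing $q$ never changes membership in $\cF$.
Equivalently, no member of $\min\cF$ contains $q$.
An upset and its dual ignore the same outcomes.

\textbf{Forcing.}
A strategy \emph{forces} $X\subseteq Q$ if it gives an outcome in $X$ against every opposing strategy.
The sets that player $i$ can force form an upset $\cF_i$, and $\cF_1\subseteq\cF_2^*$.
The \emph{undetermined} sets, or objectives, are the members of
\[
\cU=\cF_2^*\setminus\cF_1 .
\]
That is, $Z\in\cU$ if player 1 cannot force $Z$ and player 2 cannot force $Q\setminus Z$.
The game is \emph{determined} if $\cU$ is empty.
Finite-horizon turn-based games with perfect information are determined.
Terminating graph games with cycles need not be.

\subsection{Preference Modeling}

Player $i$ holds a preorder $E_i$ on $Q$, with strict part $\succ_{E_i}$.
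Every preorder is allowed.
For $X\subseteq Q$, the \emph{win--lose} preorder $[X]$ ranks $X$ strictly above $Q\setminus X$ and is indifferent within each of these sets.

\section{Problem Formulation}

\textbf{Nash equilibrium.}
A strategy pair is a Nash equilibrium (NE) if neither player can reach a strictly preferred outcome by changing only their own strategy.
The \emph{valid answers} for $(E_1,E_2)$ are the outcomes of its equilibria.
If there is no NE, the only valid answer is $\bot$.

\begin{lemma}\label{lem:answers}
The following hold, also with the players exchanged.
\begin{enumerate}
\item If $X\in\cF_1$, then for every $E_2$ all valid answers for $([X],E_2)$ lie in $X$.
\item If $X\in\cF_2^*$, $Y\in\cF_1^*$, and $X\cap Y\neq\emptyset$, then all valid answers for $([X],[Y])$ lie in $X\cap Y$.
\end{enumerate}
\end{lemma}
\begin{sketch}
An NE exists in both cases, and player 1 can reach a set in $\cF_2^*$ against any fixed strategy.
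\end{sketch}

\textbf{Privacy.}
The game is public and the preorders are private.
In a \emph{protocol}, the players exchange finite messages, using private random bits, for a number of rounds that is finite with probability one.
The transcript determines an \emph{output} in $Q\cup\{\bot,\STOP\}$.
This model includes a mediator whose queries and received replies are public.

\begin{definition}\label{def:private}
A protocol is \emph{$\delta$-correct} if, for all $(E_1,E_2)$, its output is a valid answer with probability at least $1-\delta$.
It is \emph{$\varepsilon$-private} if, for each player $i$ and preorder $E_i$, there is a randomized map $S$ from outputs to transcripts with the following property.
For every preorder of the other player, if $z$ is the output and $m$ the transcript, the distributions of $(z,m)$ and $(z,S(z))$ are within distance $\varepsilon$.
We say \emph{exact} for $\delta=0$ and \emph{perfectly private} for $\varepsilon=0$.
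\end{definition}

This definition is the usual one for honest-but-curious players, and it counts $\STOP$ as an error.
In \cite{pkt}, a secret is a set of preorders, and a player stops rather than reveal membership in it.
A protocol that always finishes cannot hide what its answer reveals.
A deterministic protocol is perfectly private exactly when it hides every secret that the answer and the observing player's own preorder leave open.

\textbf{Oblivious transfer.}
A \emph{selection rule} $F$ assigns a distribution $F_{xy}$ of outputs to each pair $(x,y)$ of preorders.
We define correctness as for protocols.
In oblivious transfer (OT), a receiver learns a chosen one of a sender's two bits, and nobody learns anything else.
OT suffices for the secure evaluation of every finite function \cite{kilian88}, and communication alone cannot provide it to computationally unbounded players.
A rule \emph{yields OT} if honest-but-curious players can implement OT with statistical security from a device that evaluates the rule and shows the output to both.

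\begin{fact}[Kilian \cite{kilian00}; see also \cite{mpr}]\label{fact:kilian}
A finite randomized function $F$ with a common output yields OT if and only if there are inputs $x,x',y,y'$ and an output $z$ with $F_{xy}(z)>0$, $F_{xy'}(z)>0$, and
\[
F_{xy}(z)F_{x'y'}(z)\neq F_{xy'}(z)F_{x'y}(z).
\]
\end{fact}

\begin{problem}
Determine which games have a correct and private protocol, and what resource the other games require.
\end{problem}

\section{Private Nash Equilibrium Synthesis}

We first describe a class of games in which privacy has no cost in correctness.

\begin{definition}
A \emph{simple tree} $T$ is a finite rooted tree in which each inner node belongs to a player and the leaves carry pairwise distinct outcomes.
We view $T$ as a game with perfect information, and $\cF_T$ is the family of subsets of $Q$ that player 1 can force in it.
An upset is \emph{read-once} if it equals some $\cF_T$.
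A game is \emph{tree-like} if it is determined and $\cF_1$ is read-once.
\end{definition}

By backward induction, player 2 can force exactly the sets in $\cF_T^*$.
Thus, both players have the same forcing power in a tree-like game as in its tree.
The graph of the game may still have cycles and many paths to each outcome.

If we read player 1's nodes as disjunctions and player 2's nodes as conjunctions, simple trees are monotone read-once formulas.

\begin{fact}[Gurvich \cite{gurvich77}; see also \cite{klnsw}]\label{fact:gurvich}
An upset $\cF$ is read-once if and only if $|A\cap B|=1$ for all $A\in\min\cF$ and $B\in\min\cF^*$.
\end{fact}

In Algorithm~\ref{alg:tree}, the players play the tree, and each maximizes their own worst case.
We combine the standard construction of equilibria from worst-case play and threats \cite{brihaye} with the standard private protocol for a tree \cite{kushilevitz}.

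\begin{algorithm}[t]
\caption{Private selection in a tree-like game.}
\label{alg:tree}
\begin{algorithmic}[1]
\STATE \textbf{Public input:} a simple tree $T$ with $\cF_T=\cF_1$
\STATE Each player $i$ extends $\succ_{E_i}$ to a linear order $>_i$
\STATE Each player $i$ computes $\val_i(v)$ for all nodes $v$: the label at a leaf, the $>_i$-maximum over children at their own nodes, and the $>_i$-minimum at the other nodes
\STATE $v\gets$ the root of $T$
\WHILE{$v$ is not a leaf}
\STATE The owner $i$ of $v$ announces the child with the largest $\val_i$, and $v$ moves to this child
\ENDWHILE
\RETURN the label of $v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
In a tree-like game, Algorithm~\ref{alg:tree} always returns an NE outcome of the original game.
Its transcript is a function of its output, so it is perfectly private.
\end{theorem}
\begin{sketch}
In $T$, each player can force a set that contains the output and nothing the opponent strictly prefers to it.
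The two sets meet only in the output.
Any two strategies that force them in the original game form an NE.
\end{sketch}

The tree depends only on public data.

\begin{proposition}\label{prop:complexity}
Given a tree-like terminating graph game, one can compute its simple tree in polynomial time.
Deciding whether a terminating graph game is tree-like is coNP-complete.
\end{proposition}
\begin{sketch}
The algorithm of \cite{pkt} decides membership in $\cF_1$.
We apply known results on learning \cite{ahk} and recognizing \cite{emr} read-once functions.
\end{sketch}

\section{Limits of Privacy Preservation}

Throughout the rest of the paper, $\eta=1/50$.

\subsection{Schemes}

We treat private protocols and rules that do not yield OT together.
A \emph{scheme} has a countable set of \emph{records}, an output for each record, and nonnegative weights such that
\[
P_{xy}(m)=\alpha_x(m)\,\beta_y(m)
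\]
is a distribution on records for every pair $(x,y)$ of inputs.
We write $F_{xy}$ for the distribution of the output.
Definition~\ref{def:private} applies to schemes, with records in place of transcripts.

Every protocol is a scheme, since each message probability depends on only one input.

Now let $F$ be a rule that does not yield OT, and fix an output $z$.
By Fact~\ref{fact:kilian}, two columns of the matrix $(F_{xy}(z))_{x,y}$ are proportional whenever they are positive in a common row.
Hence the positive entries form rectangles, no two of which share a row or a column, and the matrix has rank one on each.
We call these rectangles the \emph{blocks} of $z$.
Take as records the pairs of an output and one of its blocks.
The rank-one property gives the weights, and the output together with either input identifies the block.
Thus, \emph{a rule that does not yield OT is the output distribution of a perfectly private scheme}.

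A \emph{mixed input} is a distribution on one player's inputs.
For independent mixed inputs, $P_{xy}$ has the same product form, with averaged weights.
The next lemma is a quantitative form of the corners argument of \cite{ck}.

\begin{lemma}\label{lem:corner}
In an $\varepsilon$-private scheme, let $x,y$ be inputs and $x',y'$ mixed inputs. Then
\begin{align*}
\tv{P_{xy}-P_{x'y}}&\le 2\varepsilon+\tv{F_{xy}-F_{x'y}},\\
\tv{P_{xy}-P_{xy'}}&\le 2\varepsilon+\tv{F_{xy}-F_{xy'}},\\
\tv{P_{xy}-P_{x'y'}}&\le \tv{P_{xy}-P_{x'y}}+\tv{P_{xy}-P_{xy'}}.
\end{align*}
\end{lemma}
\begin{sketch}
The first two bounds use the maps $S$.
The third uses the product form.
\end{sketch}

\subsection{Privacy Forces a Tree}

A \emph{corner selector} for an upset $\cF$ is a map $\varphi$ on $\min\cF\times\min\cF^*$ such that $\varphi(A,B)\in A\cap B$ and
\begin{multline}\label{eq:corner}
\varphi(A,B)=\varphi(A',B)=\varphi(A,B')=q\\
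\Longrightarrow\ \varphi(A',B')=q .
\end{multline}
We first remove randomness and error, with no loss that depends on $|Q|$.

\begin{lemma}\label{lem:round}
Suppose an $\eta$-private scheme, on all inputs $A\in\min\cF$ and $B\in\min\cF^*$, outputs an element of $A\cap B$ with probability at least $1-\eta$.
Then $\cF$ has a corner selector.
\end{lemma}
\begin{sketch}
Either player alone can imitate the output distribution on $(A,B)$, by drawing an outcome in advance and using an input from \eqref{eq:pivot} that forces it.
By Lemma~\ref{lem:corner}, the distribution survives when both players imitate at once.
Their independent draws must then usually agree, so one output has most of the probability.
These outputs satisfy \eqref{eq:corner}.
\end{sketch}

For arbitrary functions, \eqref{eq:corner} is weaker than private computability.
Duality closes this gap.

\begin{lemma}\label{lem:readonce}
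An upset with a corner selector is read-once.
\end{lemma}
\begin{sketch}
In a smallest counterexample, sets $A\in\min\cF$ and $B\in\min\cF^*$ share two outcomes only if $A=B$.
By \eqref{eq:corner}, each unselected outcome of such a set lies in exactly two minimal sets.
We deduce that some such set has two elements, and then that some such set has two selected outcomes.
\end{sketch}

\subsection{Undetermined Objectives}

Proper strategies can make a game undetermined, and equilibria may then fail to exist \cite{pkt}.
Privacy leaves very little room for this behavior.

\begin{lemma}\label{lem:few}
Suppose a game has an $\eta$-correct, $\eta$-private scheme.
Then every upset $\cF$ with $\cF_1\subseteq\cF\subseteq\cF_2^*$ is read-once, and $|\cU|\le2$.
If $|\cU|=2$, then $\cU=\{Z,Z+p\}$ for an outcome $p$ that both $\cF_1$ and $\cF_2$ ignore.
\end{lemma}
\begin{sketch}
The first claim follows from Lemmas~\ref{lem:answers}, \ref{lem:round}, and~\ref{lem:readonce}.
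A read-once upset has an odd number of members unless it ignores an outcome.
Adding undetermined sets one at a time alternates the parity, and the ignored outcomes constrain these sets.
\end{sketch}

\begin{theorem}\label{thm:gap}
Suppose a game is determined and not tree-like, or has at least three undetermined sets.
Then no protocol is both $1/50$-correct and $1/50$-private, and every $1/50$-correct selection rule yields OT.
\end{theorem}
\begin{proof}
A counterexample to either claim gives an $\eta$-correct, $\eta$-private scheme.
By Lemma~\ref{lem:few}, $\cF_1$ is read-once and $|\cU|\le2$, contrary to the hypothesis.
\end{proof}

\begin{remark}
For determined games, the proof needs only Lemmas~\ref{lem:round} and~\ref{lem:readonce} with $\cF=\cF_1$ and $\cF^*=\cF_2$.
It therefore applies when preferences are linear orders, by placing $A$ or $B$ on top.
It also applies to weaker solution concepts.
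If the utilities are the indicators of $A$ and $B$, any $1/100$-approximate mixed, correlated, or coarse correlated equilibrium gives each player at least $99/100$.
Its outcome then lies in $A\cap B$ with probability at least $1-\eta$.
Thus, a determined game in which one can sample such outcomes $\eta$-privately, for all $0/1$ utilities, is tree-like.
\end{remark}

\subsection{The Zero--One Law}

\begin{theorem}\label{thm:law}
For every two-player game $g:\Pi_1\times\Pi_2\to Q$ with $Q$ finite, exactly one of the following holds.
\begin{enumerate}
\item The game has a deterministic, exact, perfectly private protocol.
\item Every exact selection rule yields OT.
\end{enumerate}
A determined game satisfies 1) if and only if it is tree-like.
A game with at least three undetermined sets satisfies 2).
\end{theorem}
\begin{sketch}
Theorems~\ref{thm:tree} and~\ref{thm:gap} leave the games with one or two undetermined sets.
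Given an exact rule that does not yield OT, each player reads a target set off its blocks and forces this set in a simple tree.
At all leaves but one, the label is a valid answer.
At the last leaf, either the label is valid or there remains a two-valued function, which is an exclusive-or of two local bits.
\end{sketch}

\subsection{Strategies and Efficiency}

A player who is to punish a deviation needs to know which outcomes would tempt the opponent.
In a tree-like game, the players can obtain strategies by exchanging the two sets in the proof of Theorem~\ref{thm:tree}.
We show that some such extra disclosure is unavoidable.

In a \emph{strategy protocol}, each player also privately chooses a strategy at the end.
It is $\delta$-correct if, for all preorders, with probability at least $1-\delta$ these strategies form an NE whose outcome is the output.
Privacy is as in Definition~\ref{def:private}.
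A game is \emph{dictatorial} if, for some $D\subseteq Q$, one player can force each single outcome of $D$ and the other player can force $D$.

\begin{theorem}\label{thm:strategies}
A dictatorial game has an exact, perfectly private strategy protocol.
In a determined game that is not dictatorial, the following hold.
\begin{enumerate}
\item Every $1/50$-correct, $1/50$-private protocol, on some pair of preorders, returns with probability at least $43/50$ an outcome that both players rank strictly below another NE outcome.
\item No strategy protocol is $1/50$-correct and $1/50$-private.
\end{enumerate}
\end{theorem}
\begin{sketch}
We may assume the game is tree-like.
Its tree lets one player choose between an outcome $a$ and the opponent's choice of $b$ or $c$.
Privacy makes the first player settle for $a$ with nearly the same transcript, whether $b$ or $c$ tempts them.
The opponent then cannot tell which threat to use.
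\end{sketch}

\section{Examples}

\textbf{Shared delivery.}
In the grid experiment of \cite{pkt}, the outcome is the final location of a package, and a handover does not move the package.
Let $D$ be the set of locations that the first holder can reach alone.
This player can force each element of $D$, and the other player forces $D$ by terminating on receipt.
The game is dictatorial, so the players can synthesize full strategies without stopping, while revealing only the final location.

\textbf{One veto.}
There are three destinations.
Player 1 removes one, and player 2 picks one of the other two.
The game is determined, and the minimal sets that either player can force are the three pairs.
By Fact~\ref{fact:gurvich}, the game is not tree-like.
Thus, every way of selecting its equilibrium outcomes yields OT.

\textbf{Waiting for the opponent.}
In the game of \cite[Fig.~2]{pkt}, the players take turns, starting with player 1, and the outcome is $q_i$ if player $i$ terminates.
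With proper strategies, $\{q_2\}$ is the only undetermined set.
Player 1 announces $q_1$ unless $q_2\succ_{E_1}q_1$.
In that case, player 2 announces $\bot$ if $q_1\succ_{E_2}q_2$, and $q_2$ otherwise.
This protocol is exact and perfectly private, so case 1) of Theorem~\ref{thm:law} includes undetermined games.

\textbf{Three players.}
The restriction to two players matters.
The matrix
\[
M=\begin{pmatrix}1&1&2\\4&5&2\\4&3&3\end{pmatrix}
\]
has no perfectly private protocol \cite{kushilevitz} and, by Fact~\ref{fact:kilian}, does not yield OT.
Let player 3 propose an outcome, which players 1 and 2 accept or refuse in turn.
After a refusal, player 1 picks a row and player 2 picks a column, in an order set by player 3.

If $i$ and $j$ are a best worst-case row and column, for linear extensions of the preferences, then $M_{ij}$ is an NE outcome.
Indeed, a player who refuses it must move first and receives the worst entry, and any other proposal is refused and followed by $(i,j)$.
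This rule gives players 1 and 2 no OT.
However, if these players want exactly the entries of row $i$ and of column $j$, then $M_{ij}$ is the only valid answer.
Hence no exact protocol with public messages is perfectly private for them.

\section{Conclusion}

We showed that, in a two-player game with finitely many outcomes, selecting a pure equilibrium outcome either has a deterministic, perfectly private protocol or requires oblivious transfer.
Among determined games, the private ones are the tree-like ones, and only dictatorial games allow private synthesis of full strategies.
In the remaining determined games, a protocol such as that of \cite{pkt} must sometimes stop, err, or reveal more than its answer, unless it relies on a trusted party or on cryptographic assumptions.

\begin{thebibliography}{99}

\bibitem{ahk}
D.~Angluin, L.~Hellerstein, and M.~Karpinski.
Learning read-once formulas with queries.
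\emph{Journal of the ACM}, 40(1):185--210, 1993.

\bibitem{bkmn}
S.~Basu, H.~A. Khorasgani, H.~K. Maji, and H.~H. Nguyen.
Geometry of secure two-party computation.
In \emph{FOCS}, 2022.

\bibitem{beaver}
D.~Beaver.
Perfect privacy for two-party protocols.
In \emph{DIMACS Workshop on Distributed Computing and Cryptography}, 1989.

\bibitem{bouyer}
P.~Bouyer, R.~Brenguier, N.~Markey, and M.~Ummels.
Pure Nash equilibria in concurrent deterministic games.
\emph{Logical Methods in Computer Science}, 11(2), 2015.

\bibitem{bs}
F.~Brandt and T.~Sandholm.
Decentralized voting with unconditional privacy.
In \emph{AAMAS}, 2005.

\bibitem{brihaye}
T.~Brihaye, J.~De~Pril, and S.~Schewe.
Multiplayer cost games with simple Nash equilibria.
In \emph{Logical Foundations of Computer Science}, pages 59--73, 2013.

\bibitem{ck}
B.~Chor and E.~Kushilevitz.
A zero-one law for Boolean privacy.
\emph{SIAM Journal on Discrete Mathematics}, 4(1):36--47, 1991.

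\bibitem{dhr}
Y.~Dodis, S.~Halevi, and T.~Rabin.
A cryptographic solution to a game theoretic problem.
In \emph{CRYPTO}, 2000.

\bibitem{emr}
K.~Elbassioni, K.~Makino, and I.~Rauf.
On the readability of monotone Boolean formulae.
\emph{Journal of Combinatorial Optimization}, 22(3):293--304, 2011.

\bibitem{gurvich75}
V.~Gurvich.
The solvability of positional games in pure strategies.
\emph{USSR Computational Mathematics and Mathematical Physics}, 15(2):74--87, 1975.

\bibitem{gurvich77}
V.~Gurvich.
Repetition-free Boolean functions.
\emph{Uspekhi Matematicheskikh Nauk}, 32(1):183--184, 1977.

\bibitem{gn}
V.~Gurvich and M.~Naumova.
Computing lexicographically safe Nash equilibria in finite two-person games with tight game forms given by oracles.
\emph{arXiv:2108.05469}, 2021.

\bibitem{hh}
A.~Haupt and Z.~Hitzig.
Contextually private mechanisms.
\emph{arXiv:2112.10812}, 2021.

\bibitem{klnsw}
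M.~Karchmer, N.~Linial, I.~Newman, M.~Saks, and A.~Wigderson.
Combinatorial characterization of read-once formulae.
\emph{Discrete Mathematics}, 114:275--282, 1993.

\bibitem{kw}
M.~Karchmer and A.~Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
\emph{SIAM Journal on Discrete Mathematics}, 3(2):255--265, 1990.

\bibitem{kearns}
M.~Kearns, M.~M. Pai, A.~Roth, and J.~Ullman.
Private equilibrium release, large games, and no-regret learning.
\emph{arXiv:1207.4084}, 2012.

\bibitem{kilian88}
J.~Kilian.
Founding cryptography on oblivious transfer.
In \emph{STOC}, 1988.

\bibitem{kilian00}
J.~Kilian.
More general completeness theorems for secure two-party computation.
In \emph{STOC}, 2000.

\bibitem{kkmo}
J.~Kilian, E.~Kushilevitz, S.~Micali, and R.~Ostrovsky.
Reducibility and completeness in private computations.
\emph{SIAM Journal on Computing}, 29(4):1189--1208, 2000.

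\bibitem{kft}
A.~N. Kulkarni, J.~Fu, and U.~Topcu.
Nash equilibrium in games on graphs with incomplete preferences.
\emph{arXiv:2408.02860}, 2024.

\bibitem{kushilevitz}
E.~Kushilevitz.
Privacy and communication complexity.
\emph{SIAM Journal on Discrete Mathematics}, 5(2):273--284, 1992.

\bibitem{leroux}
S.~Le~Roux.
From winning strategy to Nash equilibrium.
\emph{Mathematical Logic Quarterly}, 60(4--5):354--371, 2014.

\bibitem{mpr}
H.~K. Maji, M.~Prabhakaran, and M.~Rosulek.
A unified characterization of completeness and triviality for secure function evaluation.
In \emph{INDOCRYPT}, 2012.

\bibitem{pkt}
C.~Probine, A.~Kulkarni, and U.~Topcu.
Privacy-preserving Nash equilibrium synthesis with partially ordered temporal objectives.
\emph{arXiv:2501.16307}, 2025.

\bibitem{wri}
Y.~Wang, S.~Rane, and P.~Ishwar.
On unconditionally secure multiparty computation for realizing correlated equilibria in games.
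\emph{arXiv:1311.1490}, 2013.

\end{thebibliography}

\appendices

\section{Nash Synthesis Proofs}

\subsection{Proof of Lemma~\ref{lem:answers}}

For each $\pi_2$, the set $g(\Pi_1,\pi_2)$ lies in $\cF_2$, so it meets every $X\in\cF_2^*$.
Hence, if player 1 holds $[X]$ with $X\in\cF_2^*$, every NE outcome lies in $X$.
The same reasoning applies to player 2.
It remains to show that an NE exists.

In 1), let $\pi_1$ force $X$, and let $\pi_2$ attain an $E_2$-maximal element of the finite set $g(\pi_1,\Pi_2)$.
This pair is an NE.
In 2), any pair with outcome in $X\cap Y$ is an NE, and such a pair exists because $g$ is onto.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:tree}}

Let $q$ be the output.
Along the path of the algorithm, $\val_1$ is unchanged at player 1's moves and does not decrease at player 2's moves.
Thus, $\val_1(v)\le_1 q$ for every node $v$ on the path.

Consider the strategy of player 2 in $T$ that follows the path and, at nodes off the path, picks the child with the smallest $\val_1$.
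Let $B$ be the set of labels it allows.
A play that gives a label in $B-q$ leaves the path at a node $v$ of player 1.
From $v$ on, $\val_1$ does not increase, so this label is at most $\val_1(v)\le_1q$.
Hence no element of $B$ is strictly preferred to $q$ under $E_1$.

Symmetrically, player 1 can force in $T$ a set $A$ that contains $q$ and no element strictly preferred to $q$ under $E_2$.
The leaves with labels in $A-q$ branch off the path at nodes of player 2.
As labels are distinct, $A\cap B=\{q\}$.

We have $A\in\cF_T=\cF_1$ and $B\in\cF_T^*=\cF_2$.
Let $\pi_1$ and $\pi_2$ force $A$ and $B$ in $g$.
Their outcome is $q$.
A deviation of player 1 stays in $B$, and a deviation of player 2 stays in $A$, so the pair is an NE.
Finally, the transcript is the unique path from the root to the leaf labeled $q$.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:complexity}}

Algorithm~1 of \cite{pkt} finds an NE of a terminating graph game, or reports that none exists, in polynomial time.
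We run it on the public preorders $([X],[Q\setminus X])$.
In an NE with outcome in $X$, player 1's strategy forces $X$.
With Lemma~\ref{lem:answers}, it follows that the answer lies in $X$ exactly when $X\in\cF_1$.
Likewise, it lies in $Q\setminus X$ exactly when $Q\setminus X\in\cF_2$.
Thus, we can test membership in $\cF_1$, $\cF_1^*$, and $\cU$.

A monotone read-once formula can be learned in polynomial time from membership queries \cite{ahk}, which proves the first claim.
By Fact~\ref{fact:gurvich}, a game that is not tree-like has a certificate that we can check in polynomial time.
It is either an undetermined set, or sets $A\in\min\cF_1$ and $B\in\min\cF_1^*$ with $|A\cap B|\ge2$.

Deciding whether a monotone formula $\Phi$ computes a read-once function is coNP-complete \cite{emr}.
We turn $\Phi$ into a graph in which player 1 moves at disjunctions, player 2 moves at conjunctions, and the leaves have self-loops.
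Before the root we put a state of player 1 followed by a state of player 2.
Termination at a leaf gives its variable as the outcome, and termination at any other state of player $i$ gives a new outcome $s_i$.
A semi-automaton that stores the last label computes these outcomes.

The game is determined, and $\cF_1$ is the upset of $s_1\vee(s_2\wedge\Phi)$.
Let $A$ and $B$ range over the minimal sets of $\Phi$ and of its dual.
Then $\min\cF_1$ consists of $\{s_1\}$ and the sets $A+s_2$, and $\min\cF_1^*$ consists of $\{s_1,s_2\}$ and the sets $B+s_1$.
By Fact~\ref{fact:gurvich}, the game is tree-like exactly when $\Phi$ computes a read-once function.
\hfill$\blacksquare$

\section{Privacy Proofs}

The output is a function of the record, so $\tv{F_{xy}-F_{x'y'}}\le\tv{P_{xy}-P_{x'y'}}$.
Also, two distributions that each give probability at least $1-\gamma$ to the same point are within distance $\gamma$.
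We use both observations without comment.

\subsection{Proof of Lemma~\ref{lem:corner}}

Let $S$ be player 2's map for input $y$.
For every input $x'$, the distribution $P_{x'y}$ is within $\varepsilon$ of the image of $F_{x'y}$ under $S$.
By convexity, the same holds for mixed $x'$.
Applying $S$ does not increase distances, so the triangle inequality gives the first bound.
The second bound is symmetric.

On the support of $P_{xy}$, set $u=\alpha_{x'}/\alpha_x$ and $v=\beta_{y'}/\beta_y$.
The distances from $P_{xy}$ to $P_{x'y}$, $P_{xy'}$, and $P_{x'y'}$ are the expectations under $P_{xy}$ of $(1-u)^+$, $(1-v)^+$, and $(1-uv)^+$.
The third bound follows from
\[
(1-uv)^+\le(1-u)^++(1-v)^+ .
\]
For $u,v\in[0,1]$, this inequality says $(1-u)(1-v)\ge0$.
Raising $u$ or $v$ above $1$ leaves the right side unchanged and does not increase the left side.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:round}}

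\textit{Step 1: The output is nearly deterministic.}
Fix $A$ and $B$, and let $\mu$ be $F_{AB}$ conditioned on $A\cap B$.
Then $\tv{F_{AB}-\mu}\le\eta$.
For each $q\in A\cap B$, use \eqref{eq:pivot} to choose $A_q\in\min\cF$ and $B_q\in\min\cF^*$ with
\[
A_q\cap B=A\cap B_q=\{q\}.
\]
Let $x$ be the mixed input $A_q$ with $q\sim\mu$, and let $y$ be the mixed input $B_{q'}$ with an independent $q'\sim\mu$.

Both $F_{xB}$ and $F_{Ay}$ are within $\eta$ of $\mu$, and so within $2\eta$ of $F_{AB}$.
Lemma~\ref{lem:corner} gives $\tv{P_{AB}-P_{xy}}\le8\eta$, and hence
\[
F_{xy}(A\cap B)\ge1-9\eta .
\]
If $q\neq q'$, then $A_q\cap B_{q'}$ is disjoint from $A\cap B$.
On these inputs, the output lies in $A\cap B$ with probability at most $\eta$.
Therefore
\[
F_{xy}(A\cap B)\le\sum_q\mu(q)^2+\eta\le\max_q\mu(q)+\eta .
\]
Some $\varphi(A,B)\in A\cap B$ thus has probability at least $1-10\eta$ under $\mu$, and at least $1-11\eta$ under $F_{AB}$.

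\textit{Step 2: The map $\varphi$ satisfies \eqref{eq:corner}.}
Suppose $\varphi$ equals $q$ on $(A,B)$, $(A',B)$, and $(A,B')$.
Then $F_{A'B}$ and $F_{AB'}$ are within $11\eta$ of $F_{AB}$.
Lemma~\ref{lem:corner} gives $\tv{P_{AB}-P_{A'B'}}\le26\eta$, so
\[
F_{A'B'}(q)\ge1-37\eta=13/50>11\eta .
\]
Every output other than $\varphi(A',B')$ has probability at most $11\eta$ under $F_{A'B'}$.
Hence $\varphi(A',B')=q$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:readonce}}

Let $\varphi$ be a corner selector for $\cF$.
We prove the condition of Fact~\ref{fact:gurvich} by induction on $|Q|$.
The case $|Q|=1$ is immediate.
The hypothesis and the conclusion are both symmetric in $\cF$ and $\cF^*$.

\textit{Step 1: If $A\in\min\cF$ and $B\in\min\cF^*$ are different sets, then $|A\cap B|=1$.}
By symmetry, assume there is $e\in A\setminus B$.
Define
\[
\cG=\{X\subseteq Q-e: X+e\in\cF\}.
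\]
As $\{e\}$ misses $B$, we have $\emptyset\notin\cG$, so $\cG$ is an upset on $Q-e$.
Its dual is $\{Y\in\cF^*:e\notin Y\}$, and so $\min\cG^*\subseteq\min\cF^*$.
For each $X\in\min\cG$, choose $\hat X\in\min\cF$ inside $X+e$.
The map $(X,Y)\mapsto\varphi(\hat X,Y)$ takes values in $X\cap Y$ and inherits \eqref{eq:corner}.
Since $A-e\in\min\cG$ and $B\in\min\cG^*$, induction gives $|A\cap B|=|(A-e)\cap B|=1$.

Call $C$ \emph{double} if $C\in\min\cF\cap\min\cF^*$ and $|C|\ge2$.
By Step 1, it suffices to show that there is no double set.
Suppose there is one.
The \emph{center} of a double set $C$ is $\varphi(C,C)$.
An outcome is \emph{light} if it lies in some double set and is not the center of that set.

\textit{Step 2: Let $p$ be a non-center element of a double set $C$.
There is a double set $D\ne C$, whose center is not $p$, such that the members of $\min\cF\cup\min\cF^*$ that contain $p$ are exactly $C$ and $D$.}
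Take any $A\in\min\cF$ and $B\in\min\cF^*$ that contain $p$ and differ from $C$.
Such sets exist by \eqref{eq:pivot}.
Step 1 gives $A\cap C=C\cap B=\{p\}$, so $\varphi(A,C)=\varphi(C,B)=p$.
If $\varphi(A,B)=p$, then \eqref{eq:corner} gives $\varphi(C,C)=p$, which is false.
Thus $A\cap B$ contains both $p$ and $\varphi(A,B)\ne p$, and $A=B$ by Step 1.
As $A$ and $B$ were arbitrary, they all equal a single set $D$, which has the stated properties.

Step 2 has two consequences.
A member of $\min\cF\cup\min\cF^*$ that contains a light outcome is double.
Also, no center is light, so each double set has exactly one outcome that is not light.

\textit{Step 3: Some double set has two elements.}
Take $C$, $p$, and $D$ as in Step 2.
By Step 1, $C\cap D=\{p\}$.
Let $K=(C\cup D)-p$.
A member of $\min\cF$ or $\min\cF^*$ that lies inside $Q\setminus K$ must meet $C$, so it contains $p$ and equals $C$ or $D$.
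However, both $C$ and $D$ meet $K$.
Hence $Q\setminus K$ lies in neither $\cF$ nor $\cF^*$, and so $K$ lies in both.

Choose $A\in\min\cF$ and $B\in\min\cF^*$ inside $K$.
They omit $p$, so they differ from $C$ and $D$.
By Step 1, each consists of one element of $C-p$ and one element of $D-p$.
If either contains a light outcome, it is double.
Otherwise both consist of the centers of $C$ and $D$, so $A=B$ is double.

\textit{Step 4: Contradiction.}
Let $C=\{c,p\}$ be double with center $c$, and let $D$ be the set that Step 2 gives for $p$.
Let $d$ be the center of $D$.
Then $d\ne p$, and $d\ne c$ because $C\cap D=\{p\}$.
By \eqref{eq:pivot}, there are $A\in\min\cF$ and $B\in\min\cF^*$ with $A\cap D=B\cap D=\{d\}$.
Both omit $p$ and meet $C$, so both contain $c$.
By Step 1, $A=B$ is double.
It contains the two outcomes $c$ and $d$, neither of which is light.
This is a contradiction.
\hfill$\blacksquare$

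\subsection{Proof of Lemma~\ref{lem:few}}

\textit{Step 1: Intermediate upsets are read-once.}
Let $\cF_1\subseteq\cF\subseteq\cF_2^*$, so that $\cF^*\subseteq\cF_1^*$.
For $A\in\min\cF$ and $B\in\min\cF^*$, Lemma~\ref{lem:answers} shows that all valid answers for $([A],[B])$ lie in $A\cap B$.
Lemmas~\ref{lem:round} and~\ref{lem:readonce} show that $\cF$ is read-once.

\textit{Step 2: No two undetermined sets differ by an exchange.}
Suppose $Z+s$ and $Z+t$ lie in $\cU$, where $s\ne t$ and $s,t\notin Z$.
Let $X=Z+s+t$, $W=Q\setminus X$, and $Y=W+s+t$.
Then $W+s$ and $W+t$ lie in $\cF_1^*$.
By Lemma~\ref{lem:answers}, $s$ is the only valid answer for each of
\[
([Z+s],[W+s]),\quad([X],[W+s]),\quad([Z+s],[Y]).
\]
By Lemma~\ref{lem:corner}, the record distributions for the first pair and for $([X],[Y])$ are within $6\eta$.
The output on $([X],[Y])$ is therefore $s$ with probability at least $1-7\eta>1/2$.
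The same holds for $t$, which is impossible.

\textit{Step 3: Three observations on ignored outcomes.}
\begin{itemize}
\item[(a)] A read-once upset has even size exactly when it ignores an outcome.
\item[(b)] A minimal member of an upset contains no ignored outcome, and a maximal non-member contains all of them.
\item[(c)] If $\cG$ ignores $s$ and $\cG'$ ignores $t\neq s$, then for each set $Z$, the upsets $\cG$ and $\cG'$ disagree on an even number of the four sets that coincide with $Z$ outside $\{s,t\}$.
\end{itemize}
Claim (b) is immediate, and (c) holds because each upset contains an even number of the four sets.

Claim (a) is folklore.
An ignored outcome pairs off the members.
If no outcome is ignored, all outcomes label leaves.
We show by induction on the tree that the numbers of members and of non-members are then both odd.
Their sum is even, so it suffices to check one of them.
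Both equal one at a leaf.
At a node of player 2, the number of members is the product of these numbers for the children.
At a node of player 1, the same holds for non-members.

\textit{Step 4: The family $\cU$ is a chain.}
Suppose $Z,Z'\in\cU$ are incomparable.
Let $\cG$ consist of $\cF_1$ and all proper supersets of $Z$ and of $Z'$.
Then $Z,Z'\notin\cG$.
Adding neither, one, or both of them to $\cG$ gives four upsets, which are read-once by Step 1.
In each of the four, $Z$ is a minimal member if present and a maximal non-member if absent.
The same holds for $Z'$.

Suppose $|\cG|$ is even.
By (a) and (b), $\cG$ ignores some $s\in Z\cap Z'$, and $\cG\cup\{Z,Z'\}$ ignores some $t\notin Z\cup Z'$.
By (c), $Z'$ coincides with $Z$ outside $\{s,t\}$.
Hence $Z=Z'$, a contradiction.

Suppose $|\cG|$ is odd.
Then $\cG\cup\{Z\}$ ignores some $s\in Z'\setminus Z$, and $\cG\cup\{Z'\}$ ignores some $t\in Z\setminus Z'$.
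By (c), $Z'=Z-t+s$, which contradicts Step 2.

Any set between two undetermined sets is undetermined.
As $\cU$ is a chain, any two distinct members therefore differ in exactly one element.
Hence $|\cU|\le2$.

\textit{Step 5: The case $\cU=\{Z,Z+p\}$ with $p\notin Z$.}
In the read-once upset $\cF_1\cup\{Z+p\}$, the set $Z+p$ is a minimal member and $Z$ is a maximal non-member.
By (b), this upset ignores nothing, so its size is odd.
By (a) and (b), $\cF_1$ ignores some $t\in Z+p$, and $\cF_2^*$ ignores some $s\notin Z$.

If neither $s$ nor $t$ equals $p$, then $s\ne t$.
Among the four sets in (c), $\cF_1$ and $\cF_2^*$ then disagree only on $Z$, which is impossible.
Thus, one of these upsets ignores $p$.
They differ exactly by the pair $\{Z,Z+p\}$, so both ignore $p$, and so does $\cF_2$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:law}}

Suppose 1) holds, and consider the deterministic rule that the protocol computes.
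By Lemma~\ref{lem:corner} with $\varepsilon=0$, if three entries of a $2\times2$ submatrix of this rule are equal, so is the fourth.
By Fact~\ref{fact:kilian}, the rule does not yield OT, and 2) fails.

Conversely, let $F$ be an exact rule that does not yield OT.
We construct a protocol as in 1).
The last two claims of the theorem then follow from Theorems~\ref{thm:tree} and~\ref{thm:gap}.

The rule gives an exact, perfectly private scheme, so Lemma~\ref{lem:few} applies.
If $\cU$ is empty, the game is tree-like and we use Theorem~\ref{thm:tree}.
Otherwise, set $Q'=Q$ if $\cU=\{Z\}$, and $Q'=Q-p$ if $\cU=\{Z,Z+p\}$.

\textit{Step 1: The structure of the game.}
We restrict $\cF_1$, $\cF_2$, and their duals to subsets of $Q'$.
Their minimal members do not change, so they remain read-once.
With $W=Q'\setminus Z$, we have the disjoint unions
\begin{equation}\label{eq:onegap}
\cF_2^*=\cF_1\cup\{Z\},\qquad\cF_1^*=\cF_2\cup\{W\}.
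\end{equation}
Since $|\cF_2^*|=2^{|Q'|}-|\cF_2|$, exactly one of $|\cF_1|$ and $|\cF_2|$ is even.
After exchanging the players if necessary, $|\cF_1|$ is even.
By observations (a) and (b) above, $\cF_2$ ignores no element of $Q'$, and $\cF_1$ ignores some $r\in Z$.
A member of $\min\cF_1$ omits $r$, so it does not contain $Z$.
Hence
\begin{equation}\label{eq:minsub}
\min\cF_1\subseteq\min\cF_2^* .
\end{equation}
Let $T$ be a simple tree with labels in $Q'$ and $\cF_T=\cF_2^*$.

\textit{Step 2: Target sets.}
For $q\in Q'$, consider the pairs $([X],[B])$ with $q\in X\in\min\cF_2^*$ and $q\in B\in\min\cF_2$.
They form a nonempty rectangle.
By Lemma~\ref{lem:answers} and Fact~\ref{fact:gurvich}, $F$ outputs $q$ on all of them.
They therefore lie in one block of $q$, which we call its \emph{main block}.

Let $\rho(E_1)$ be the set of $q\in Q'$ whose main block has $E_1$ as a row.
Let $\kappa(E_2)$ be the set of $q\in Q'$ whose main block has $E_2$ as a column.
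The blocks of $q$ share no rows or columns, so for $q\in\rho(E_1)\cup\kappa(E_2)$,
\begin{equation}\label{eq:main}
F_{E_1E_2}(q)>0\iff q\in\rho(E_1)\cap\kappa(E_2).
\end{equation}

Let $B\in\min\cF_2$, so that $B\subseteq\kappa([B])$.
By Lemma~\ref{lem:answers}, some $q\in B$ has positive probability on $(E_1,[B])$, and $q\in\rho(E_1)$ by \eqref{eq:main}.
Thus, $\rho(E_1)\in\cF_2^*$.
Similarly, let $A\in\min\cF_1$.
By \eqref{eq:minsub}, $A\subseteq\rho([A])$, and the same argument shows that $\kappa(E_2)$ meets $A$.
Thus, $\kappa(E_2)\in\cF_1^*$.

By \eqref{eq:onegap}, we can define targets as follows.
If $\rho(E_1)=Z$, player 1's target is $Z$.
Otherwise, it is a member of $\min\cF_1$ inside $\rho(E_1)$.
If $\kappa(E_2)=W$, player 2's target is $W+r$.
Otherwise, it is $\kappa(E_2)$.
The targets lie in $\cF_T$ and $\cF_T^*=\cF_2$, respectively.

\textit{Step 3: The first phase.}
The players play $T$ in public, with deterministic strategies that force their targets.
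They reach a label $q$ in both targets.
If $q=r$, player 2 also says whether $\kappa(E_2)=W$.
Unless $q=r$ and $\kappa(E_2)=W$, they output $q$.
In this case $q\in\rho(E_1)\cap\kappa(E_2)$, so $q$ is valid by \eqref{eq:main} and the exactness of $F$.
The transcript is then a function of $q$.

\textit{Step 4: The second phase.}
The only target of player 1 that contains $r$ is $Z$, and $Z\cap(W+r)=\{r\}$.
Hence the protocol continues exactly on the rectangle of inputs with $\rho(E_1)=Z$ and $\kappa(E_2)=W$.
The transcript so far is the same throughout this rectangle.

As $Z$ and $W$ partition $Q'$, \eqref{eq:main} shows that $F$ outputs no element of $Q'$ on the rectangle.
Only $\bot$ and, if $Q'\ne Q$, the outcome $p$ remain.
These two are never both valid, so $F$ is deterministic on the rectangle.
Let $h(x,y)$ be $1$ where $F$ outputs $\bot$, and $0$ elsewhere on the rectangle.
By the block structure, no $2\times2$ submatrix of $h$ has exactly three equal entries.
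For a fixed pair $(x_0,y_0)$ in the rectangle, we get
\[
h(x,y)=h(x,y_0)\oplus h(x_0,y)\oplus h(x_0,y_0).
\]
Player 1 announces $h(E_1,y_0)$, player 2 announces $h(x_0,E_2)$, and they output the answer of $F$.

An output outside $Q'$ occurs only in this phase.
Each player can compute the other's bit from this output and their own bit.
The protocol is therefore exact and perfectly private.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:strategies}}

In a dictatorial game, the dictator announces a maximal element of $D$ and forces it.
The other player uses a fixed strategy that forces $D$.
The pair is an NE, and the transcript is the output.

Now let the game be determined and not dictatorial, and take an $\eta$-correct, $\eta$-private protocol.
By Theorem~\ref{thm:gap}, the game is tree-like.
In its tree, contract the nodes with one child, and merge each inner node into its parent if they have the same owner.
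These operations preserve $\cF_T$.
The root then has an inner child $v$, as the game would otherwise be dictatorial.
By symmetry, assume player 1 owns the root and player 2 owns $v$.

Choose leaves $b$ and $c$ in the subtrees of two different children of $v$, and a leaf $a$ outside the subtree of $v$.
Mark the paths from the root to these three leaves.
Let $Z$ contain the labels of the leaves that branch off the marked paths at a node of player 2, and let $W=Q\setminus(Z+a+b+c)$.
By staying on the marked paths, player 1 can force each of $Z+a$ and $Z+b+c$.
Likewise, player 2 can force each of $W+a+b$ and $W+a+c$.

We use three preorders for player 1 and two for player 2, listed by their indifference classes:
\begin{align*}
E_0&:\ Z+a\ \succ\ W+b+c,\\
E_b&:\ Z+b\ \succ\ \{a\}\ \succ\ W+c,\\
E_c&:\ Z+c\ \succ\ \{a\}\ \succ\ W+b,\\
H_b&:\ W+b\ \succ\ \{a\}\ \succ\ Z+c,\\
H_c&:\ W+c\ \succ\ \{a\}\ \succ\ Z+b.
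\end{align*}
In each case, the player can force the complement of the lowest class, so no NE outcome lies in that class.
Equilibria exist by Theorem~\ref{thm:tree}.
Hence $a$ is the only valid answer for each of
\[
(E_b,H_c),\quad(E_0,H_c),\quad(E_0,H_b),\quad(E_c,H_b).
\]
By Lemma~\ref{lem:corner}, consecutive pairs in this list have transcript distributions within $3\eta$, and
\begin{equation}\label{eq:close}
\tv{P_{E_0H_c}-P_{E_bH_b}}\le6\eta .
\end{equation}
Thus, the output on $(E_b,H_b)$ is $a$ with probability at least $1-7\eta=43/50$.
Both players strictly prefer $b$, which is an NE outcome because it is maximal for both.
This proves 1).

For 2), suppose the protocol is an $\eta$-correct strategy protocol.
The list and \eqref{eq:close} give $\tv{P_{E_bH_b}-P_{E_cH_b}}\le12\eta$.
The joint probability of a transcript $m$ and a choice $\pi_2$ has the form $\alpha_{E_1}(m)\beta_{E_2}(m,\pi_2)$.
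Given $m$ and $E_2$, the distribution of $\pi_2$ is therefore independent of $E_1$.
Hence the distributions of $\pi_2$ on $(E_b,H_b)$ and on $(E_c,H_b)$ are also within $12\eta$.

On $(E_b,H_b)$, the strategies form an NE with outcome $a$ with probability at least $1-8\eta$.
In this event, $\pi_2$ forces $W+a+c$.
On $(E_c,H_b)$, the strategy $\pi_2$ thus forces $W+a+c$ with probability at least $1-20\eta$.
On the same inputs, the strategies form an NE with outcome $a$ with probability at least $1-\eta$, and $\pi_2$ then forces $W+a+b$.

Since $21\eta<1$, some strategy of player 2 forces both sets, and so forces $W+a$.
This is impossible, because player 1 can force the disjoint set $Z+b+c$.
\hfill$\blacksquare$

\end{document}
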